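# A sharp worst-case signal threshold for the local quadratic approximation in SCAD-penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local quadratic approximation (LQA) computes a SCAD-penalized estimator by repeated ridge regression. We determine how large the nonzero coefficients must be, in the worst case over full-rank fixed designs with $p\to\infty$ covariates, for LQA started at least squares to reach the oracle estimator. With bounded fourth error moments, it suffices that they exceed the largest least squares standard error by a factor of larger order than $\min\{p^{1/3},(\omega p)^{1/4}\}$, where $\omega$ is the largest Gram eigenvalue of the irrelevant covariates. No factor of smaller order suffices. We construct models with normal errors, bounded variance inflation factors and vanishing pairwise correlations in which LQA fails for all penalty parameters simultaneously. In these models the suitably tuned global minimizer and one-step local linear approximation both equal the oracle estimator. A second example has bounded errors and three nonzero coefficients. In both examples the smallest Gram eigenvalue tends to zero.

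## 1. Introduction

Let the data follow the linear model
$$Y=X\beta+\varepsilon ,$$
where $X$ is a fixed $n\times p$ matrix of rank $p$, many components of $\beta$ vanish, and $p=p_n\to\infty$. Write $\beta_{\min}$ for the smallest absolute value of a nonzero coefficient and $\rho$ for the smallest eigenvalue of $X'X/n$. The oracle estimator is least squares restricted to the true support.

Huang and Xie [6] proved the oracle property for the global minimizer of the least squares criterion with the SCAD penalty of Fan and Li [3]. They allow $\rho\to0$. Their conditions include
$$\beta_{\min}\big/\sqrt{p/(n\rho)}\to\infty, \tag{1}$$
and a lower bound on the penalty parameter that involves the largest eigenvalues of the design. The estimator they compute is the output of the local quadratic approximation (LQA) of [3], in the perturbed form of Hunter and Li [7], with least squares as the suggested starting point. Since the criterion is not convex, the two estimators may differ. We ask how far (1) can be weakened for the one that is computed.

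Other solutions of the SCAD problem are well understood. Fan and Peng [4] treated a local minimizer. Kim, Choi and Oh [8] and Zhang and Zhang [13] treated the global minimizer. Kim and Kwon [9] and Loh and Wainwright [10] gave conditions that exclude competing local solutions. Oracle properties are also known for the local linear approximation (LLA) (Zou and Li [15]; Fan, Xue and Zou [5]), for a calibrated concave–convex procedure (Wang, Kim and Li [11]) and for the OEM algorithm (Xiong, Dai and Qian [12]). In particular, the argument of [5] shows that, with sub-Gaussian errors, one LLA step from least squares needs only $\log p$ in place of $p$ in (1). LQA and LLA are both majorization algorithms for the same criterion, so one might expect the same of LQA.

We show that this expectation is false. With bounded fourth moments, the factor $p^{1/2}$ in (1) can be lowered to $p^{1/3}$ for LQA. It cannot be lowered further, even for bounded errors. For normal errors and bounded variance inflation factors, the worst-case threshold is $\min\{p^{1/3},(\omega p)^{1/4}\}$ standard errors, where $\omega$ is the largest Gram eigenvalue of the irrelevant covariates. The lower bounds hold for all penalty parameters and all numbers of iterations at once, so they apply to every tuning rule and every stopping rule.

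The closest lower bound we know is that of Zhang, Wainwright and Jordan [14]. They used nearly collinear pairs of covariates, as our second example does, to produce local minima with poor prediction error that attract randomly initialized descent methods. Aravkin, Burke and He [2] gave examples in which a reweighted least squares method fails in noiseless sparse recovery. In our examples the starting point already separates the zero from the nonzero coefficients by a polynomial margin, and the first iteration destroys this separation. The cause is that the ridge weights depend on the errors. The bias that such dependence creates is familiar in other settings; see Altonji and Segal [1].

Section 2 defines the algorithm, and Section 3 states the results. Section 4 constructs the two examples. Section 5 discusses their scope. All proofs of the theorems are in the Appendix.

## 2. The SCAD penalty and the LQA algorithm

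Throughout, the columns of $X$ have squared length $n$, and the errors are independent with mean $0$ and variance $\sigma^2$. Let $S$ be the support of $\beta$, with $1\le k=|S|<p$. Let $X_1$ and $X_2$ consist of the columns inside and outside $S$, and let $b^o$ be the oracle estimator.

Fix $a>2$. The SCAD penalty is given by $p_\lambda(0)=0$ and
$$p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\},\qquad x\ge0 .$$
As in [6], the criterion is
$$Q(b)=\|Y-Xb\|^2+n\sum_j p_\lambda(|b_j|).$$

Let $b^{(0)}$ be the least squares estimator. Given a perturbation $\xi\ge0$, the LQA iterates are
$$b^{(t+1)}=\arg\min_b\Big\{\|Y-Xb\|^2+n\sum_jD_j^{(t)}b_j^2\Big\},\qquad D_j^{(t)}=\frac{p'_\lambda(|b_j^{(t)}|)}{2(\xi+|b_j^{(t)}|)}. \tag{2}$$
An infinite weight means that $b_j$ is constrained to be zero. For $\xi=0$ this is the iteration of [3], with only exact zeros deleted. For $\xi>0$ it is the iteration of [7] and [6, Section 4.1]. There $\xi$ is a very small number tied to the numerical tolerance. We allow any $\xi\in[0,\sigma/\sqrt n]$.

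For comparison, the one-step LLA estimator minimizes
$$\|Y-Xb\|^2+n\sum_jp'_\lambda(|b_j^{(0)}|)\,|b_j|.$$

## 3. Asymptotic properties of the LQA iterates

Let $\omega$ be the largest eigenvalue of $X_2'X_2/n$. Let $v$ be the largest diagonal entry of $(X'X/n)^{-1}$, that is, the largest variance inflation factor. Then $\omega\ge1$ and $1\le v\le1/\rho$, and $\sigma\sqrt{v/n}$ is the largest least squares standard error. Put
$$\mu_n=\sigma\sqrt{v/n}\;\min\{p^{1/3},(\omega p)^{1/4}\}.$$
We use the following conditions.

- (C0) $E\varepsilon_i^4\le M\sigma^4$ for all $i$ and $n$, where $M$ is a constant.
- (C1) $\lambda_n/\mu_n\to\infty$ and $\beta_{\min}\ge(a+1)\lambda_n$.
- (C2) The largest diagonal entry of $X_1(X_1'X_1)^{-1}X_1'$ tends to $0$.

Conditions (A2) and (A3) of [6] imply (C1), and (C2) is their condition (A4). A sequence $\lambda_n$ satisfying (C1) exists exactly when $\beta_{\min}/\mu_n\to\infty$.

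**Theorem 1** (Convergence to the oracle estimator). *Under (C0) and (C1), with probability tending to 1, the following hold for all $\xi\in[0,\sigma/\sqrt n]$ and all $t\ge1$:*
$$\min_{j\in S}|b_j^{(t)}|\ge a\lambda_n,\qquad \max_{j\notin S}|b_j^{(t)}|\le\xi+2^{-t}\lambda_n,\qquad \|b^{(t)}-b^o\|_\infty\le\sqrt{v\omega p}\,(\xi+2^{-t}\lambda_n).$$

For $\xi=0$ the iterates therefore converge to $b^o$, whose standardized contrasts are asymptotically normal under (C2).

To state the converse, we say that LQA *fails at* $(\lambda,\xi)$ if one of the following occurs.

- (F1) Some $j\notin S$ has $|b_j^{(t)}|\ge\frac14\sigma\sqrt{(\log p)/n}$ for every $t\ge0$.
- (F2) $\max_{j\in S}|b_j^{(t)}-\beta_j|\ge\beta_{\min}/3$ for every $t\ge1$, and $\limsup_{t\to\infty}\min_{j\in S}|b_j^{(t)}|\le\xi$.

Under (F1) an irrelevant covariate is kept forever. Under (F2) every iterate has a large estimation error, and every limit point drops a relevant covariate, up to the perturbation $\xi$. We say that LQA *fails everywhere* if it fails at every $(\lambda,\xi)\in(0,\infty)\times[0,\sigma/\sqrt n]$.

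**Theorem 2** (Lower bound with normal errors). *Let the errors be normal. Suppose that $p\to\infty$, $n\ge p$, $\bar\omega_n\ge3$ and*
$$b_n=o\big(\sigma n^{-1/2}\min\{p^{1/3},(\bar\omega_np)^{1/4}\}\big).$$
*For all large $n$ there exist $X$ and $\beta$ that satisfy (C2) and*
$$\beta_{\min}\ge b_n,\qquad k=o(p),\qquad v\le6,\qquad \omega\le\bar\omega_n,\qquad \max_{i\ne j}|(X'X/n)_{ij}|=O(p^{-2/3}),$$
*and for which, with probability tending to 1,*

*(i) LQA fails everywhere;*

*(ii) at $\lambda=\sigma(\log p)/\sqrt n$, the oracle estimator is both the unique global minimizer of $Q$ and the one-step LLA estimator.*

Thus $\mu_n$ has the correct dependence on both $p$ and $\omega$ over designs with $v\le 6$. The threshold is of order $p^{1/4}$ standard errors when $\omega$ is bounded, and $p^{1/3}$ when $\omega$ is unrestricted.

In Theorem 2 the number of nonzero coefficients diverges, and $v$ is much smaller than $1/\rho$. The next result gives sharpness on the scale used in (1).

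**Theorem 3** (Lower bound with three nonzero coefficients). *Let $\varepsilon_i/\sigma$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. Suppose that $p\to\infty$, $n\ge2p$, $0<\rho_n=o(p^{-2/3})$ and*
$$b_n=o\big(\sigma p^{1/3}/\sqrt{n\rho_n}\big).$$
*For all large $n$ there exist $X$ and $\beta$ that satisfy (C2), $k=3$, $\rho=\rho_n$ and $\beta_{\min}\ge b_n$, and for which, with probability tending to 1,*

*(i) LQA fails everywhere;*

*(ii) the oracle estimator is the unique global minimizer of $Q$ at $\lambda=\sigma(\log p)/\sqrt n$, and is the one-step LLA estimator at $\lambda=\sigma(\log p)/\sqrt{n\rho}$.*

The exponents have a simple informal explanation. Take $\sigma/\sqrt n=1$ and $v$ bounded. After one step, an irrelevant coefficient is roughly $2|b_j^{(0)}|z_j/\lambda$, where $z_j$ is its score. This product need not be centered. In Theorem 3 the reason is skewness. In Theorem 2 it is a random term shared by many least squares coefficients.

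The resulting biases, each of order $1/\lambda$, can add up along an eigenvector with eigenvalue $\omega$. They then move the relevant coefficients by an amount of order $\sqrt{\omega p}/(\lambda+\omega)$. For $\omega\le p^{1/3}$, this exceeds $\lambda$ until $\lambda$ is of order $(\omega p)^{1/4}$.

## 4. Construction of the examples

From now on we divide $X$ by $\sqrt n$ and $Y$ by $\sigma$, and multiply $\beta,b,b_n,\mu_n,\lambda,\xi$ by $\sqrt n/\sigma$. The columns then have unit length, the errors have unit variance, and $\xi\in[0,1]$. The factor $n$ disappears from $Q$ and from (2). If $X'X$ is block diagonal, the iteration runs separately on each block.

### 4.1. The design for Theorem 2

We first define a *block of type* $(\kappa,L,\nu)$, where $1\le\kappa\le p^{1/3}$, $L>0$ and $p^{2/5}\le\nu\le\sqrt{p/\log p}$. Let $m=\lfloor p/8\rfloor$. In $\mathbb R^{2m}$ put
$$f=(1,\dots,1,2,\dots,2)',\qquad q=(2,\dots,2,-1,\dots,-1)'/\sqrt{5m},$$
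with each value repeated $m$ times. Then $\|q\|=1$ and $q'f=0$. Let
$$\bar f=f/\sqrt{1+5m},\qquad G=I+(\kappa-1)qq'-\bar f\bar f'.$$

The block has $k_0=2(\lceil\nu\sqrt p\rceil+1)$ relevant and $2m$ irrelevant covariates, marked by the subscripts 1 and 2. Define a positive definite matrix $\Gamma$ by
$$d'\Gamma d=d_2'Gd_2+\min_{u\in\mathbb R}\big\{(u-\sqrt\kappa\,q'd_2)^2+\|d_1-u\mathbf 1\|^2\big\}. \tag{3}$$
Explicitly,
$$\Gamma_{11}=I-\frac{\mathbf 1\mathbf 1'}{k_0+1},\qquad\Gamma_{12}=-\frac{\sqrt\kappa\,\mathbf 1q'}{k_0+1},\qquad\Gamma_{22}=G+\frac{\kappa k_0}{k_0+1}qq'.$$
All entries of $\Gamma-I$ are $O(p^{-2/3})$, and the largest eigenvalue of $\Gamma_{22}$ is at most $2\kappa$.

Put $\chi_j=\Gamma_{jj}^{1/2}=1+O(p^{-2/3})$. The Gram matrix of the block is $(\Gamma_{ij}/(\chi_i\chi_j))$. We work in the coordinates $\theta_j=b_j/\chi_j$, in which the Gram matrix is $\Gamma$. The true nonzero values $\theta_j^*$ are the grid points
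$$\pm(L+i/\nu),\qquad 0\le i\le\lceil\nu\sqrt p\rceil .$$

The least squares estimator $\hat\theta$ has the law $N(\theta^*,\Gamma^{-1})$. By (3) it can be represented as
$$\hat\theta_2=\eta-(1-\kappa^{-1/2})(q'\eta)q+gf,\qquad \hat\theta_1=\theta_1^*+\zeta+(g_1+q'\eta)\mathbf 1, \tag{4}$$
where $g$, $g_1$ and the entries of $\eta$ and $\zeta$ are independent standard normal variables. Each coordinate of $\hat\theta$ has variance at most $5$.

Now set
$$\kappa_1=\min\{\bar\omega_n/3,p^{1/3}\},\qquad B=(\kappa_1p)^{1/4},\qquad\beta_*=\max\{b_n,B/\log p\}.$$
Then $\kappa_1\le B\le p^{1/3}$, $B\ge p^{1/4}$ and $\beta_*=o(B)$. The design has four mutually orthogonal parts:

1. a block of type $(\kappa_1,\sqrt{\beta_*B},p^{2/5})$;
2. a block of type $(1,p^{1/3},\sqrt{p/\log p})$;
3. one column with coefficient $\beta_*$;
4. orthonormal columns with zero coefficients, which bring the total to $p$.

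For large $p$, the last part has at least $p/3$ columns, $\beta_{\min}=\beta_*$, and all the bounds displayed in Theorem 2 hold. Only $X'X$ has been specified. We may therefore rotate $X$ so that the span of $X_1$ is the span of $k$ vectors of the real trigonometric basis of $\mathbb R^n$. The leverages in (C2) are then at most $2k/n\to0$.

### 4.2. The design for Theorem 3

Let $m=\lfloor(p-5)/2\rfloor$. Choose $\ell_0\to\infty$, with $\ell_0\le\log p$, so slowly that $\delta=3a\ell_0\sqrt{\rho_n}$ satisfies
$$\delta p^{1/3}\to0,\qquad b_n=o(p^{1/3}/\delta).$$
Put
$$\gamma=3m^{-1/3},\qquad\alpha=(1-\delta^2-2\gamma^2)^{1/2},\qquad\eta_*=\frac3{2\sqrt2},\qquad K=\alpha\eta_*/\gamma .$$
Thus $K$ is of order $p^{1/3}$.

Take $m$ disjoint pairs of rows. Let $g_j$ and $h_j$ equal $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ on the $j$th pair and zero elsewhere. On the other rows, take unit vectors $e_1,\dots,e_7$ with disjoint supports. Each of $e_1,\dots,e_4$ is constant on $\lfloor p/4\rfloor$ rows, and $e_5,e_6,e_7$ are coordinate vectors. The columns are
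$$\begin{aligned}
x_{j\pm}&=\alpha g_j\pm\delta h_j+\gamma(e_1+e_2),\quad 1\le j\le m, &\qquad x_{0\pm}&=\sqrt{1-\delta^2}\,e_3\pm\delta e_1,\\
\tilde x_\pm&=\sqrt{1-\rho_n/2}\,e_5\pm\sqrt{\rho_n/2}\,e_6, & x_*&=e_4,
\end{aligned}$$
together with $e_7$ if $p$ is even. The nonzero coefficients are
$$\beta_{0\pm}=\pm\frac K{2\delta},\qquad\beta_*=\frac K{32a\delta}.$$
Hence $X\beta=Ke_1+\beta_*e_4$, condition (C2) holds, and $\beta_{\min}=\beta_*\ge b_n$ for large $p$.

We call the columns $x_{j\pm}$, $0\le j\le m$, the *main block*. For a coefficient vector on this block write
$$c_j=b_{j+}+b_{j-},\qquad d_j=\delta(b_{j+}-b_{j-}),\qquad U=\gamma\sum_{j=1}^mc_j .$$
Since $U^2+(U+d_0)^2\ge d_0^2/2$, for large $p$ we have
$$\|Xb\|^2=\sum_{j=1}^m(\alpha^2c_j^2+d_j^2)+U^2+(U+d_0)^2+(1-\delta^2)c_0^2\ge\delta^2\|b\|^2. \tag{5}$$
The pair $\tilde x_\pm$ has eigenvalues $\rho_n$ and $2-\rho_n$. Therefore $\rho=\rho_n$.

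## 5. Concluding remarks

Started from the same point, the quadratic and linear approximations of the SCAD penalty can need signal strengths that differ by a power of $p$. In Theorem 2, LQA fails even at a value of $\lambda$ at which the global minimizer and one LLA step are both correct.

Both examples have $\rho\to0$, and a trap made of spurious stationary points requires this. To see why, work in the units of Section 4. Put $z=X'(Y-Xb^o)$ and suppose that
$$\|z\|_\infty\le\rho\lambda/2,\qquad \min_{j\in S}|b_j^o|\ge(a+1/\rho)\lambda .$$
Let $b$ be a stationary point of $Q$, with $s=X'(Y-Xb)$ and $\Delta=b-b^o$. The stationarity conditions give $\Delta_j(z_j-s_j)\le\rho\Delta_j^2/2$ for every $j$. The left sides sum to $\|X\Delta\|^2\ge\rho\|\Delta\|^2$, so $b=b^o$; compare [9]. When $\rho$ is bounded below and the errors are normal, a suitable $\lambda$ meets both requirements once $\beta_{\min}$ is a large multiple of $\sqrt{\log p}$.

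Our lower bounds are worst-case and asymptotic. We have not determined the threshold as a function of $\rho$ when $\rho$ tends to zero more slowly than in Theorem 3. Nor have we determined it for normal errors when $k$ is bounded or $v$ diverges.

## Appendix

We use the units of Section 4. The letter $C$ denotes constants that do not depend on $n,\lambda,\xi$ or $t$, and $p$ is taken large where needed.

**Lemma 1** (Contraction). *Let $A$ be a set of indices, possibly empty. Let $b^A$ be least squares restricted to $A$, let $z=X'(Y-Xb^A)$, and let $\omega_A$ be the largest Gram eigenvalue of the columns outside $A$. Run (2), with $\xi\le\lambda$, from a point $y$ such that $|y_j|\ge a\lambda$ on $A$ and $|y_j|\le\lambda$ off $A$. Define*
$$\bar w_j=\frac{2\{\xi+\max(\xi,|y_j|)\}}\lambda,\qquad \mathcal E^2=\min\Big\{\sum_{j\notin A}\bar w_jz_j^2,\ \omega_A\sum_{j\notin A}\bar w_j^2z_j^2\Big\}.$$
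*Suppose that $\|z\|_\infty+\mathcal E\le\lambda/4$ and that $|b_j^A|\ge a\lambda+\sqrt v\,\mathcal E$ on $A$. Then the point $b$ reached after $t$ steps has $|b_j|\ge a\lambda$ on $A$, and*
$$|b_j|\le\min\{\max(\xi,|y_j|),\ \xi+2^{-t}\lambda\}\quad\text{off }A.$$

*Proof.* We use induction on $t$. Let $b^+$ be the iterate after $b$. Put $\Delta=b^+-b^A$ and $s=X'(Y-Xb^+)=z-X'X\Delta$. On $A$ we have $s_j=z_j=0$. Off $A$ the normal equations give
$$\Delta_j=b_j^+=w_js_j,\qquad w_j=2(\xi+|b_j|)/\lambda\le\bar w_j.$$
Consequently
$$\|X\Delta\|^2=\sum_{j\notin A}w_js_j(z_j-s_j).$$

Since $s_j(z_j-s_j)\le z_j^2$, this sum is at most $\sum \bar w_jz_j^2$. Since $s_j(z_j-s_j)\le z_j(z_j-s_j)$, it is also at most
$$\sum_{j\notin A}w_jz_j(X'X\Delta)_j\le\Big(\omega_A\sum_{j\notin A}\bar w_j^2z_j^2\Big)^{1/2}\|X\Delta\| .$$
Hence $\|X\Delta\|\le\mathcal E$.

On $A$, the inequality $|\Delta_j|\le\sqrt v\,\|X\Delta\|$ gives $|b_j^+|\ge a\lambda$. Off $A$, we have $|s_j|\le|z_j|+\mathcal E\le\lambda/4$, and so $|b_j^+|\le(\xi+|b_j|)/2$. This completes the induction. □

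*Proof of Theorem 1.* By (C0), $E(c'\varepsilon)^4\le C\|c\|^4$ for every vector $c$. Let $z=X'(Y-Xb^o)$. The coordinates of $z$, $(b^{(0)}-\beta)/\sqrt v$ and $(b^o-\beta)/\sqrt v$ all have the form $c'\varepsilon$ with $\|c\|\le1$. Therefore
$$\|z\|_\infty+\|b^{(0)}-\beta\|_\infty+\|b^o-\beta\|_\infty=O_P(\sqrt v\,p^{1/4})=o_P(\lambda_n).$$

We apply Lemma 1 with $A=S$ and $y=b^{(0)}$. For every $\xi\le1$ we have $\bar w_j\le2(2+|b_j^{(0)}|)/\lambda_n$. For $j\notin S$, the Cauchy–Schwarz inequality gives
$$E(2+|b_j^{(0)}|)z_j^2\le C\sqrt v,\qquad E(2+|b_j^{(0)}|)^2z_j^2\le Cv.$$
Thus, uniformly in $\xi$,
$$\frac{v\mathcal E^2}{\lambda_n^2}=O_P\Big(\min\Big\{\frac{v^{3/2}p}{\lambda_n^3},\ \frac{v^2\omega p}{\lambda_n^4}\Big\}\Big)=o_P(1).$$
The hypotheses of the lemma hold with probability tending to 1, which proves the first two assertions.

Let $H_1$ be the projection onto the span of $X_1$. The coordinates in $S$ are never penalized, so $X(b^{(t)}-b^o)=(I-H_1)X_2b_2^{(t)}$. This vector has norm at most $\sqrt{\omega p}\,(\xi+2^{-t}\lambda_n)$, and the third assertion follows. □

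**Lemma 2** (An orthogonal column). *Suppose that column $j$ is orthogonal to all other columns.*

*(i) $|b_j^{(t)}|\ge|b_j^{(0)}|-\lambda/2$ for all $t$.*

*(ii) If $\beta_j=\beta_{\min}\to\infty$, then with probability tending to 1, (F2) holds for all $\lambda\ge8\beta_{\min}$ and $\xi\in[0,1]$.*

*Proof.* Here $b_j^{(t+1)}=b_j^{(0)}/(1+D_j^{(t)})$. Since $p_\lambda'\le\lambda$,
$$|b_j^{(t+1)}|\ge\frac{|b_j^{(0)}|\,|b_j^{(t)}|}{|b_j^{(t)}|+\lambda/2},$$
and (i) follows by induction.

For (ii), with probability tending to 1 we have $|b_j^{(0)}|\le1.2\beta_{\min}\le\lambda/4$. Then all the $b_j^{(t)}$ lie in $[-\lambda,\lambda]$, and $|b_j^{(t+1)}|\le(\xi+|b_j^{(t)}|)/2$. Hence $|b_j^{(t)}|\le\xi+1.2\cdot2^{-t}\beta_{\min}$, which implies (F2). □

The next lemma handles the two comparison estimators. Part (i) is the argument of [5]. Part (ii) is a form of the null consistency bound of [13], proved here by Maurey's random rounding.

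**Lemma 3** (The comparison estimators). *Let the errors be as in Theorem 2 or Theorem 3. Each of the following holds with probability tending to 1.*

*(i) If $\lambda/\sqrt{v\log p}\to\infty$ and $\beta_{\min}\ge(a+1)\lambda$, the one-step LLA estimator equals $b^o$.*

*(ii) Let $\lambda=\log p$ and $N(b)=\#\{j\in S:|b_j|<a\lambda\}$. Then, for all $b$,*
$$2\{Q(b)-Q(b^o)\}\ge\|X(b-b^o)\|^2-(a+1)\lambda^2N(b).$$

*Proof.* For both error laws, $P(|c'\varepsilon|>x)\le2e^{-x^2/4}$ when $\|c\|\le1$. Hence
$$\|X'(Y-Xb^o)\|_\infty+\|b^{(0)}-\beta\|_\infty+\|b^o-\beta\|_\infty=O_P(\sqrt{v\log p}). \tag{6}$$
In (i), the LLA weights are therefore $0$ on $S$ and $\lambda$ off $S$. By (6), $b^o$ satisfies the optimality conditions of the resulting strictly convex problem.

For (ii), let $\tilde X=(I-H_1)X_2$, whose columns have length at most 1. Let $P_A$ be the projection onto the span of the columns of $\tilde X$ indexed by $A$. A $1/2$-net of the unit sphere of this span can be chosen with at most $5^{|A|}$ points. It follows that $\|P_A\varepsilon\|^2\le\lambda^2|A|/4$ for all $A$, except with probability at most
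$$2\sum_{i\ge1}(5p)^ie^{-\lambda^2i/64}\to0.$$
On this event, every vector $y$ satisfies
$$2\varepsilon'\tilde Xy-\tfrac12\|\tilde Xy\|^2\le\tfrac12\lambda^2\|y\|_0 .$$

Given $b_2$, set $y_j=b_j$ when $|b_j|\ge\lambda$. Otherwise, independently over $j$, set $y_j=\lambda\operatorname{sgn}(b_j)$ with probability $|b_j|/\lambda$ and $y_j=0$ with the remaining probability. Averaging the last inequality over $y$ gives
$$2\varepsilon'\tilde Xb_2\le\tfrac12\|\tilde Xb_2\|^2+\sum_{j\notin S}\min(\lambda|b_j|,\lambda^2)\le\tfrac12\|X(b-b^o)\|^2+\sum_{j\notin S}p_\lambda(|b_j|).$$
The residual sums of squares at $b$ and $b^o$ differ by $\|X(b-b^o)\|^2-2\varepsilon'\tilde Xb_2$. In passing from $b^o$ to $b$, the penalty on $S$ decreases by at most $(a+1)\lambda^2N(b)/2$. Combining these facts proves (ii). □

**Lemma 4** (Displacement and trapping). *Consider a block of type $(\kappa,L,\nu)$ with normal errors. Suppose that $2\sqrt{\log p}\le\lambda_-\le\lambda_+$ and*
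$$\lambda_+=o(L),\qquad L=o\Big(\frac{\sqrt{\kappa p}}{\lambda_++\kappa}\Big),\qquad\sqrt p=o(\nu\lambda_-^2). \tag{7}$$
*Let $S_0$ index the relevant covariates of the block. With probability tending to 1, for all $\lambda\in[\lambda_-,\lambda_+]$ and $\xi\in[0,1]$,*
$$\inf_{t\ge1}\min_{j\in S_0}|b_j^{(t)}-\beta_j|\ge L/2,\qquad\limsup_{t\to\infty}\min_{j\in S_0}|b_j^{(t)}|\le\xi .$$

*Proof.* Write $d=\hat\theta-\theta$. By (3), for $t\ge1$ the iterate $\theta^{(t)}$ and a scalar $u_t$ jointly minimize
$$d_2'Gd_2+(u-\sqrt\kappa\,q'd_2)^2+\|d_1-u\mathbf 1\|^2+\sum_j\chi_j^2D_j^{(t-1)}\theta_j^2. \tag{8}$$
Put $r_{jt}=1/(1+\chi_j^2D_j^{(t-1)})\in[0,1]$ and $F_t=u_t-\sqrt\kappa\,q'(\hat\theta_2-\theta_2^{(t)})$. The normal equations for $\theta_1$ and $u$ are
$$\theta_j^{(t)}=r_{jt}(\hat\theta_j-u_t)\quad(j\in S_0),\qquad\sum_{j\in S_0}(1-r_{jt})(\hat\theta_j-u_t)=F_t. \tag{9}$$

*Step 1: the starting point.* By (4), and because $\hat\theta_2'G\hat\theta_2$ is chi-squared with $2m\le p/4$ degrees of freedom, with probability tending to 1,
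$$\|\hat\theta-\theta^*\|_\infty\le1.5\sqrt{\log p}\le0.75\lambda_-,\qquad|q'\eta|+(\hat\theta_2'G\hat\theta_2)^{1/2}\le\sqrt p. \tag{10}$$

Let $T$ be the largest grid point, and let $J$ be the convex hull of $\{\hat\theta_j:\theta_j^*>0\}$. We claim that, with probability tending to 1,
$$\text{every point of }J\text{ lies within }0.12\lambda_-\text{ of some }\hat\theta_j\text{ with }\theta_j^*>0. \tag{11}$$
The common shift in (4) does not affect this claim, so consider the points $\theta_j^*+\zeta_j$ with $\theta_j^*>0$. Put $s=\sqrt{2\log\nu}\le\lambda_-/2$, and let $\Phi$ be the standard normal distribution function. The expected number of these points farther than $1.1s$ from $[L,T]$ is at most
$$2\sum_{i\ge0}\{1-\Phi(1.1s+i/\nu)\}\le C\nu^{-0.21}.$$

Next take an interval $[i,i+1]$, with $i$ an integer, that meets $[L-0.9s,T+0.9s]$. At least $\nu-1$ grid points are within $0.9s+2$ of all its points. Each of the corresponding points $\theta_j^*+\zeta_j$ falls in the interval with probability at least $\Phi'(0.9s+2)\ge\nu^{-0.9}$. So the interval is empty with probability at most $\exp(-\nu^{0.1}/2)$, and there are only $O(\sqrt p)$ such intervals. Since $0.2s+1\le0.12\lambda_-$, claim (11) follows. The same statement holds for the negative grid points.

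*Step 2: the first iteration.* All stochastic orders in this step are uniform in $\lambda$ and $\xi$. By (7) and (10), the relevant coordinates are unpenalized at the first iteration. Hence
$$(G+R^{-1}-I)\theta_2^{(1)}=z,\qquad u_1=q'\eta-\sqrt\kappa\,q'\theta_2^{(1)},$$
where $z=G\hat\theta_2$ and $R$ is the diagonal matrix of the $r_{j1}$ for the irrelevant coordinates. From (4),
$$z=\eta+(\sqrt\kappa-1)(q'\eta)q+\frac{g-f'\eta}{1+5m}f,\qquad\text{so}\qquad\|z-\eta\|_\infty=o_P(1).$$

By (10), the irrelevant coordinates lie in the linear part of the penalty. Thus $r_{j1}=w_j/(1+w_j)$, with $w_j=2(\xi+\chi_j|\hat\theta_j|)/(\chi_j^2\lambda)$. Put $y_j=\xi+|\eta_j+gf_j|$. Since $|r_{j1}-w_j|\le w_j^2$ and $\lambda_-\to\infty$,
$$\max_j\frac{|\lambda r_{j1}/2-y_j|}{1+y_j^2}=o_P(1).$$

Let $\psi(x)=E(\eta_1|\eta_1+x|)=2\Phi(x)-1$. The law of large numbers, applied conditionally on $g$, gives
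$$\frac{\lambda}{2\sqrt m}\,q'Rz=\frac1{\sqrt m}\sum_jq_jy_j\eta_j+o_P(1)=\frac{2\psi(g)-\psi(2g)}{\sqrt5}+o_P(1). \tag{12}$$
The function $\psi$ is odd, and it is strictly concave on $[0,\infty)$. So the leading term of (12) is almost surely nonzero, and its law does not depend on $p$.

In the same way, $\bar f'Rz=O_P(\sqrt m/\lambda)$, and
$$R_{qq}=q'Rq,\qquad R_{qf}=q'R\bar f,\qquad R_{ff}=\bar f'R\bar f$$
are all $O_P(1/\lambda)$. Since $E|\eta_1+x|\ge\sqrt{2/\pi}$ for every $x$, we also have $\lambda R_{qq}\ge1$ with probability tending to 1.

The equation for $\theta_2^{(1)}$ can be written as
$$\theta_2^{(1)}=R\big\{z-(\kappa-1)(q'\theta_2^{(1)})q+(\bar f'\theta_2^{(1)})\bar f\big\}.$$
Multiplying by $q'$ and by $\bar f'$, and solving the two resulting equations, we obtain
$$q'\theta_2^{(1)}=\frac{q'Rz+R_{qf}\,\bar f'Rz/(1-R_{ff})}{1+(\kappa-1)\{R_{qq}+R_{qf}^2/(1-R_{ff})\}} .$$
Hence the ratio of $\sqrt\kappa\,|q'\theta_2^{(1)}|$ to $\sqrt{\kappa p}/(\lambda+\kappa)$ is bounded away from zero and infinity in probability. Now use (7) and the inequality $\sqrt{\kappa p}/(\lambda+\kappa)\le\sqrt{p/\lambda_-}$. With probability tending to 1,
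$$2L\le|u_1|\le\sqrt p/2\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+],\ \xi\in[0,1].$$
The rest of the proof is deterministic. By symmetry we may assume $u_1>0$, and then $u_1\in J$.

*Step 3: the later iterations.* We show by induction that, for all $t\ge1$,
$$\operatorname{dist}(u_t,J)\le\lambda/10,\qquad r_{jt}=1\ \text{ whenever }\theta_j^*<0. \tag{13}$$
This holds for $t=1$. Assume it for some $t$. If $\theta_j^*<0$, then $\theta_j^{(t)}=\hat\theta_j-u_t\le-L+\lambda$, and so $r_{j,t+1}=1$.

By (10) and (13), $u_t$ is within $0.85\lambda$ of $[L,T]$. At least $\nu\lambda/11$ grid points therefore lie within $0.95\lambda$ of $u_t$. For each of them, (9) and (10) give $|\theta_j^{(t)}|\le1.7\lambda$, so that $|b_j^{(t)}|\le1.8\lambda$. Because $a>2$, it follows that
$$p_\lambda'(|b_j^{(t)}|)\ge\lambda/5,\qquad D_j^{(t)}\ge1/20,\qquad1-r_{j,t+1}\ge1/22.$$
Hence $W=\sum_{j\in S_0}(1-r_{j,t+1})\ge\nu\lambda/250$.

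Let $\bar\theta$ be the average of the $\hat\theta_j$, $j\in S_0$, with weights $1-r_{j,t+1}$. Only positive grid points carry weight, so $\bar\theta\in J$ and $|\bar\theta|\le2\sqrt p$. Replacing $\theta_2^{(t+1)}$ by $0$ cannot decrease (8). Thus
$$F_{t+1}^2\le\hat\theta_2'G\hat\theta_2+(u_{t+1}-q'\eta)^2 .$$
By (9) and (10),
$$W|u_{t+1}-\bar\theta|=|F_{t+1}|\le|u_{t+1}|+\sqrt p\le|u_{t+1}-\bar\theta|+3\sqrt p .$$
The last condition in (7) now gives $|u_{t+1}-\bar\theta|\le3\sqrt p/(W-1)\le\lambda/10$. This proves (13).

For every $j\in S_0$ and $t\ge1$, (9) and (13) yield
$$\hat\theta_j-\theta_j^{(t)}=(1-r_{jt})\hat\theta_j+r_{jt}u_t\ge L-\lambda.$$
Together with (10), this is the first assertion of the lemma.

*Step 4: the limit.* We use the descent property of [7]. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x^2)=p_\lambda'(x)/\{2(\xi+x)\}$ for $x>0$. This function is nonnegative and concave. Therefore step (2) decreases $\|Y-Xb\|^2+\sum_j\varphi(b_j^2)$ by at least $\|X(b^{(t+1)}-b^{(t)})\|^2$. It follows that $b^{(t+1)}-b^{(t)}\to0$.

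By (11) and (13), for each $t$ there is a $j\in S_0$ with $|\hat\theta_j-u_{t+1}|\le0.22\lambda$. For this $j$, (9) gives $|b_j^{(t+1)}|\le\lambda/4$, and so $|b_j^{(t)}|\le\lambda$ when $t$ is large. Using (9) again,
$$|b_j^{(t+1)}|\le\frac{0.22\lambda}{\chi_jD_j^{(t)}}\le\frac{\xi+|b_j^{(t)}|}2 .$$
Hence $|b_j^{(t+1)}|\le\xi+\|b^{(t+1)}-b^{(t)}\|_\infty$, which proves the second assertion. □

*Proof of Theorem 2.* Use the design of Section 4.1. For (i) we divide the values of $\lambda$ into four ranges. In each range the conclusion holds simultaneously in $\lambda$ and $\xi$, with probability tending to 1.

- Let $\lambda\le2\sqrt{\log p}$. One of the orthonormal irrelevant columns has $|b_j^{(0)}|\ge1.25\sqrt{\log p}$. Lemma 2(i) gives (F1).
- Let $2\sqrt{\log p}\le\lambda\le p^{1/10}$. The second block satisfies (7), because $L=p^{1/3}$, $\sqrt{p}/(\lambda_++1)\ge p^{2/5}/2$ and $\nu\lambda_-^2=4\sqrt{p\log p}$. Lemma 4 gives (F2).
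- Let $p^{1/10}\le\lambda\le8\beta_*$. The first block satisfies (7), because $\beta_*=o(L)$, $L=o(B)$, $\sqrt{\kappa_1p}/(\lambda_++\kappa_1)\ge B/2$ and $\nu\lambda_-^2=p^{3/5}$. Lemma 4 gives (F2).
- Let $\lambda\ge8\beta_*$. Lemma 2(ii) gives (F2).

For (ii), let $\lambda=\log p$. The statement about LLA follows from Lemma 3(i). For the global minimizer, by Lemma 3(ii) it suffices to show that
$$\lambda^2N(b)\le o(1)\,\|X(b-b^o)\|^2$$
uniformly in $b$. Both sides are additive over the four parts of the design, so we treat the parts separately. By (6), we may assume $\|b^o-\beta\|_\infty\le\lambda/2$.

The fourth part contributes nothing to $N(b)$. For the third part, $N(b)=1$ forces $\|X(b-b^o)\|^2\ge\beta_*^2/4$, which is of larger order than $\lambda^2$.

In either block, put $\Delta=\theta-\theta^o$ and suppose that $N(b)\ge1$. Then some $|\Delta_j|\ge L/2$, so $\Delta'\Gamma\Delta\ge L^2/20$. By (3), there is also a $u$ with $\Delta'\Gamma\Delta\ge\|\Delta_1-u\mathbf 1\|^2$. An index counted by $N(b)$ satisfies either $|\Delta_j-u|>\lambda^2$ or $|\theta_j^*+u|\le2\lambda^2$. Therefore
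$$N(b)\le\lambda^{-4}\Delta'\Gamma\Delta+5\nu\lambda^2\le\big(\lambda^{-4}+100\nu\lambda^2/L^2\big)\Delta'\Gamma\Delta .$$
Both blocks have $\nu\log^4p=o(L^2)$, and the required bound follows. □

*Proof of Theorem 3.* Use the design of Section 4.2, and write $\lambda=\ell/\delta$.

Suppose first that $\ell\le\ell_0$. Since $1/2\le|\varepsilon_i|\le2$, both least squares coefficients of the pair $\tilde x_\pm$ have absolute value at least
$$\frac1{2\sqrt{2\rho_n}}-2\ge\frac1{3\sqrt{\rho_n}}=\frac{a\ell_0}{\delta}\ge a\lambda .$$
They are never penalized and never change, so (F1) holds.

If $\ell\ge K/(4a)$, then $\lambda\ge8\beta_*$, and Lemma 2(ii) gives (F2).

It remains to treat $\ell_0\le\ell\le K/(4a)$, for which we use the main block. Put
$$Z_i=e_i'\varepsilon,\qquad\eta_j=g_j'\varepsilon,\qquad\zeta_j=h_j'\varepsilon .$$
Call the $j$th pair of rows *discordant* if its two errors differ. This has probability $8/25$. A discordant pair has $\eta_j=\eta_*$ and $|\zeta_j|=5/(2\sqrt2)$. Every other pair has $\zeta_j=0$.

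With probability tending to 1, at least $m/4$ pairs are discordant, $|Z_i|\le\ell_0/4$ for $i\le3$, and $|b_{0\pm}^{(0)}|\ge K/(4\delta)$. The last statement holds because $b^{(0)}_{0\pm}-\beta_{0\pm}=O_P(1/\delta)$ by (5). We argue on this event, and all $O(\cdot)$ terms below are uniform.

Up to an additive constant, the residual sum of squares of the main block is
$$\sum_{j=1}^m\{(\eta_j-\alpha c_j)^2+(\zeta_j-d_j)^2\}+(Z_2-U)^2+(K+Z_1-U-d_0)^2+(Z_3-\sqrt{1-\delta^2}\,c_0)^2. \tag{14}$$
Since $|b^{(0)}_{0\pm}|\ge a\lambda$, the last two terms vanish both at $b^{(0)}$ and at $b^{(1)}$.

At $b^{(0)}$, the normal equations give, for $j\ge1$,
$$d_j=\zeta_j,\qquad\alpha^2c_j=\alpha\eta_j+\gamma(Z_2-U),\qquad Z_2-U=\frac{\alpha^2Z_2-\alpha\gamma\sum_j\eta_j}{\alpha^2+m\gamma^2}.$$
Thus $c_j=O(1)$ and $b_{j\pm}^{(0)}=\pm\zeta_j/(2\delta)+O(1)$. These values lie in $[-\lambda,\lambda]$, so
$$w_{j\pm}:=1/D_{j\pm}^{(0)}=\{|\zeta_j|+O(\delta)\}/\ell .$$
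This quantity belongs to $[1/\ell,2/\ell]$ for discordant pairs and is $O(\delta/\ell)$ for the others.

From here on, $c_j$, $d_j$ and $U$ refer to $b^{(1)}$. Put $V=K+Z_2-U$. Since $\gamma K=\alpha\eta_*$, we have $\gamma(Z_2-U)=\gamma V-\alpha\eta_*$. In $\mathbb R^2$ let
$$\mathbf 1=(1,1)',\qquad\iota=(1,-1)',\qquad H=\alpha^2\mathbf 1\mathbf 1'+\delta^2\iota\iota',\qquad W_j=\operatorname{diag}(w_{j+},w_{j-}).$$
The normal equations for the $j$th pair of columns are
$$\begin{pmatrix}b_{j+}^{(1)}\\b_{j-}^{(1)}\end{pmatrix}=B_j\big[\{\gamma V+\alpha(\eta_j-\eta_*)\}\mathbf 1+\delta\zeta_j\iota\big],\qquad B_j=W_j^{1/2}(I+W_j^{1/2}HW_j^{1/2})^{-1}W_j^{1/2}. \tag{15}$$
Because $\|H\|\le2$ and $\|W_j\|\le1$, we have $W_j/3\preceq B_j\preceq W_j$.

Set $A_j=\mathbf 1'B_j\mathbf 1\ge0$. For a discordant pair, $A_j\ge2/(3\ell)$ and $\eta_j=\eta_*$. For any other pair, $A_j=O(\delta/\ell)$. In both cases (15) gives
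$$c_j=A_j\gamma V+O(\delta/\ell).$$
Summing over $j$ and multiplying by $\gamma$, we find
$$K+Z_2-V=\gamma^2V\sum_jA_j+O(\gamma m\delta/\ell),\qquad\sum_jA_j\ge\frac m{6\ell}.$$
Now $|K+Z_2|\le4/\gamma$, $\gamma^3m=27$ and $\delta/\gamma\to0$. Therefore
$$|V|\le\frac{24\ell}{\gamma^3m}+O(\delta/\gamma)\le\ell .$$

By (14), $d_0=V+Z_1-Z_2$ and $c_0=Z_3/\sqrt{1-\delta^2}$. It follows that
$$|b_{0\pm}^{(1)}|\le\frac{\ell_0}4+\frac{3\ell}{4\delta}\le\lambda .$$
Moreover $\gamma|V|\le\gamma K=O(1)$, so (15) gives $b_{j\pm}^{(1)}=O(1)$ for $j\ge1$.

Apply Lemma 1 to the main block, with $A=\emptyset$ and $y=b^{(1)}$. Here $z=X'Y$ satisfies $z_{j\pm}=O(1)$ for $j\ge1$ and $|z_{0\pm}|\le\ell_0$. Hence
$$\mathcal E^2\le C(p/\lambda+\ell_0^2).$$
Since $\lambda\ge\ell_0/\delta$ and $\delta p^{1/3}\to0$, we have $\|z\|_\infty+\mathcal E=o(\lambda)$. The lemma yields
$$|b_{0+}^{(t)}|\le\min\{\lambda,\ \xi+2^{1-t}\lambda\},\qquad t\ge1 .$$
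As $\lambda\le\beta_{0+}/4$, this is (F2). Part (i) is proved.

For (ii), note that $\sqrt{\rho_n}\,\beta_{\min}\ge p^{1/3}/(C\log p)$ and $v\le1/\rho_n$. Lemma 3(i) therefore applies with $\lambda=(\log p)/\sqrt{\rho_n}$. Now let $\lambda=\log p$. By (6), with probability tending to 1, every $b$ with $N(b)\ge1$ satisfies
$$\|X(b-b^o)\|^2\ge\rho_n\beta_{\min}^2/4>3(a+1)\lambda^2.$$
Since $N(b)\le3$, Lemma 3(ii) shows that $b^o$ is the unique global minimizer. □

## References

[1] Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. *J. Bus. Econom. Statist.* **14** 353–366.

[2] Aravkin, A. Y., Burke, J. V. and He, D. (2019). IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095.

[3] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

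[4] Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32** 928–961.

[5] Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42** 819–849.

[6] Huang, J. and Xie, H. (2007). Asymptotic oracle properties of SCAD-penalized least squares estimators. *IMS Lecture Notes Monogr. Ser.* **55** 149–166. arXiv:0709.0863.

[7] Hunter, D. R. and Li, R. (2005). Variable selection using MM algorithms. *Ann. Statist.* **33** 1617–1642.

[8] Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103** 1665–1673.

[9] Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika* **99** 315–325.

[10] Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

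[11] Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41** 2505–2536.

[12] Xiong, S., Dai, B. and Qian, P. Z. G. (2011). OEM for least squares problems. arXiv:1108.0185.

[13] Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27** 576–593.

[14] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.

[15] Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36** 1509–1533.
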